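\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\stm}{\hfill$\blacktriangle$}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\Cb}{C^{\rm bit}}

\title{On Optimal Adaptive Deadlock Detection Scheduling\\ under Stationary Deadlock Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A distributed system must decide when to look for deadlocks: each detection costs messages, and each delay makes resolution more expensive. Ling, Chen and Chiang showed that, for Poisson deadlock formation at rate $\lambda$ among $n$ processes, the best periodic schedule has frequency ${\cal O}((\lambda n)^{1/3})$. We keep their costs and optimize over all adaptive randomized schedules. Deadlocks may form according to any stationary simple point process that is fixed up to time scale and unaffected by the schedule.

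Let $\lambda n\to\infty$. If $\lambda=o(\sqrt n)$, the optimal frequency is $(\kappa+o(1))(\gamma\lambda n)^{1/3}$. Here $\gamma$ is an explicit cost constant, and $\kappa\in[0,1]$ is a Hellinger integral between the past seen from a deadlock and the past seen from an arbitrary instant. Only the Poisson process has $\kappa=1$, so in this range periodic detection is asymptotically suboptimal for every other process. If $\lambda/\sqrt n\to\infty$ and formation is ergodic, the formula holds with $1$ in place of $\kappa$, and periodic detection is asymptotically optimal. In both ranges the asymptotically minimal long-run cost is attained by a schedule that knows only the costs and obtains one bit from each detection. Finally, when $\lambda=o(\sqrt n)$ and $\kappa>0$, initiating detections by independent exponential timers multiplies the minimum cost by $6^{1/3}+o(1)$.
\end{abstract}

\noindent{\bf Keywords/Index Terms:} Deadlock detection scheduling, Adaptive scheduling, Stationary point process, Palm distribution

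\section{Introduction}

A deadlock does not announce itself. It stays in the system, blocking more and more processes, until a detection algorithm finds it and a resolution algorithm breaks it. The message overhead of deadlock handling therefore depends on the times at which detection is run.

Ling, Chen and Chiang \cite{LCC} turned the choice of these times into an optimization problem. A detection costs $2n^2$ messages, and resolving a deadlock of size $n_D$ costs $cn\,n_D^2$. Assuming Poisson formation at rate $\lambda$, they bounded the frequency of the best periodic schedule by ${\cal O}((\lambda n)^{1/3})$. They also showed that independent, identically distributed detection intervals are no better than constant ones. They named two obstacles to applying the result: the rate is hard to determine, and the Poisson assumption is hard to verify.

Without that assumption the problem changes. Deadlocks may come in bursts, or at fairly regular intervals. The outcomes of past detections then help to predict the next deadlock, and a schedule can use them.

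This paper finds the asymptotically optimal cost and frequency over all such schedules. Formation is any stationary simple point process that is fixed up to time scale and unaffected by the schedule. For the costs of \cite{LCC}, put $F=(\gamma\lambda n)^{1/3}$, with $\gamma$ given in Section 3, and let $\lambda n\to\infty$. When $\lambda=o(\sqrt n)$, we prove that
\[
\hbox{optimal frequency}=(\kappa+o(1))F,\qquad
\hbox{minimum cost}=(3\kappa+o(1))n^2F,\qquad
\kappa=\int\Big(\frac{dQ}{dP}\Big)^{1/3}dP .
\]
Here $P$ is the law of the formation history at an arbitrary instant, $Q$ is its law just before a deadlock forms, and $dQ/dP$ is the density of the absolutely continuous part of $Q$. We have $\kappa<1$ unless formation is Poisson. When $\lambda/\sqrt n\to\infty$ and formation is ergodic, $\kappa$ is replaced by $1$. If $\kappa>0$, the optimal frequency is $\Theta((\lambda n)^{1/3})$ with no restriction on $\lambda/\sqrt n$.

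Our lower bounds allow a schedule to know the formation law and the exact formation history up to its latest detection. The matching upper bounds need much less. One schedule, told neither the law nor $\lambda$, attains them in the long run by observing only whether each detection found anything. For $\lambda=o(\sqrt n)$ and $\kappa>0$ we also determine the asymptotic cost of initiating detections by independent exponential timers.

Section 2 reviews earlier work, and Section 3 defines schedules and histories. Section 4 proves the main theorem (Theorem~\ref{th:main}), illustrates it, and then treats unknown formation laws and distributed initiation. Section 5 lists what remains open.

\section{Background}

The costs in \cite{LCC} are the worst-case message counts of the detection algorithm of Kshemkalyani and Singhal \cite{KS} and the resolution algorithm of Gonz\'alez de Mend\'{\i}vil {\it et al.} \cite{GM}. Table~\ref{tab:cmp} compares the conclusions of \cite{LCC} with ours for these costs.

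\begin{table}[htb]
\centering\small
\begin{tabular}{||l|c|c||}\hline\hline
Criterion & Ling, Chen \& Chiang \cite{LCC} & This paper\\ \hline\hline
Formation & Poisson & stationary\\ \hline
Schedules & periodic, or i.i.d.\ intervals & adaptive, randomized\\ \hline
Frequency, $\lambda=o(\sqrt n)$ & ${\cal O}(F)$ & $(\kappa+o(1))F$\\ \hline
Frequency, $\lambda/\sqrt n\to\infty$ & ${\cal O}(F)$ & $(1+o(1))F$, if ergodic\\ \hline
Formation law and rate & known & may be unknown\\ \hline\hline
\end{tabular}
\caption{Optimal Detection Frequency as $\lambda n\to\infty$}\label{tab:cmp}
\end{table}

The closest ideas come from reliability theory. Barlow, Hunter and Proschan \cite{BHP} studied inspection for a single failure of known distribution. Keller \cite{Keller} replaced the inspection times by a continuous density and optimized it by the calculus of variations. Ling, Mi and Lin \cite{LML} used a similar approximation for checkpointing. The principle that the local frequency should be a root of the hazard rate belongs to this line of work. We prove that it gives the true asymptotic optimum for recurrent events with arbitrary stationary dependence, even when the hazard rate is irregular, depends on the infinite past, or does not exist.

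The integral of a fractional power of a density, to which a singular part contributes nothing, is familiar from the quantization theorem of Zador and of Bucklew and Wise; see \cite{GL}. We borrow its method of approximation by step functions. In our setting the density is random and is revealed only through the detections being placed.

Related problems arise in data refreshing. Li, Cline and Loguinov \cite{LCL} compute staleness costs for non-Poisson updates and, under an independence condition between updates and refreshes, find constant intervals to be optimal. The gains obtained here come from making detections depend on formations. Kolobov, Bubeck and Zimmert \cite{KBZ} learn the best periodic policy, and Tripathi and Modiano \cite{TM} learn age thresholds for a single source. They give regret rates. We give no rate, but compete with every schedule that uses the same feedback. Cohen {\it et al.} \cite{Cohen} prove a tight factor of two in detection time for memoryless probing, which is the precedent for Theorem~\ref{th:dist}.

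We use two classical facts about point processes; see \cite{BB,DVJ}. By Slivnyak's theorem, the other points of a stationary Poisson process, seen from a typical point, have the law of the process itself. By Watanabe's theorem, a simple point process for which $N(0,t]-\lambda t$ is a martingale is Poisson with rate $\lambda$ on $(0,\infty)$.

\section{Detection Schedules and Deadlock History}

Formation times are the points of a stationary point process $N$ on the real line with rate $0<\lambda<\infty$. The process is {\it simple}, meaning that no two points coincide. As in \cite{LCC}, it is not affected by the schedule, each detection costs $C_D>0$ and finds all existing deadlocks, and each deadlock that has persisted for time $t$ costs $C_R(t)$ to resolve. The function $C_R$ is continuous, nondecreasing and bounded, with $C_R(0)=0$. These assumptions hold throughout.

\begin{definition}
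A schedule is a sequence of detection times $0=\tau_0<\tau_1<\cdots$, tending to infinity almost surely. Each $\tau_{k+1}$ is a measurable function of the earlier detection times, the formation times in $(-\infty,\tau_k]$, and a random seed independent of $N$. A schedule is one-bit if $\tau_{k+1}$ depends only on the seed and on the indicators of $N(\tau_{j-1},\tau_j]>0$ for $1\le j\le k$.
\end{definition}

Let $K(H)$ count the detections in $(0,H]$. A deadlock formed at $t$ has persistence time $D(t)=\min\{\tau_k:\tau_k\ge t\}-t$. The long-run mean average cost of a schedule $\sigma$ is
\[
C(\sigma)=\limsup_{H\to\infty}\frac1H\,E\Big[C_DK(H)+\int_{(0,H]}C_R(D(t))\,N(dt)\Big].
\]
Its {\it lower} and {\it upper frequencies} are the lower and upper limits of $EK(H)/H$. We write $C^*$ for the infimum of $C(\sigma)$ over all schedules, and $\Cb$ for the infimum over one-bit schedules.

\begin{definition}
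The history $X_t=(x_1,x_2,\ldots)$ is the increasing list of the ages $t-S$ of the formation times $S<t$, padded with $\infty$ if necessary. It belongs to the compact metrizable space $\mathbb X=[0,\infty]^{\mathbb N}$. Its stationary law and its Palm law are
\[
P(A)=\Pr(X_0\in A),\qquad Q(A)=\frac1\lambda E\int_{(0,1]}{\bf 1}\{X_t\in A\}\,N(dt).
\]
\end{definition}

Under both laws, the finite entries of a history are positive and distinct, and only finitely many lie below any bound. Stationarity gives Campbell's formula \cite{BB}: for measurable $\phi\ge0$,
\begin{equation}\label{eq:camp}
E\int\phi(t,X_t)\,N(dt)=\lambda\iint\phi(t,x)\,Q(dx)\,dt .
\end{equation}

\begin{definition}
Let $Q=mP+Q^s$, with $Q^s$ singular to $P$, be the Lebesgue decomposition of $Q$. For a given exponent $p>0$, set
\[
\kappa=\int m^{1/(p+1)}\,dP .
\]
\end{definition}

When $N$ has a stochastic intensity, that intensity is $\lambda m(X_t)$ by Papangelou's theorem \cite{BB}. We do not assume that it has one.

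For asymptotics in $n$, we fix a process of rate one and speed it up by a factor $\lambda=\lambda_n$. This leaves $\kappa$ unchanged. The costs may depend on $n$, subject to the following condition: for some $p>0$ and some numbers $F=F_n>0$,
\begin{equation}\label{eq:A}
g_n(x):=\frac{\lambda\,C_R(x/F)}{C_DF}\longrightarrow a x^p\quad\hbox{for every }x\ge0,\qquad a:=1+\frac1p .
\end{equation}
The convergence is locally uniform because each $g_n$ is monotone. We call schedules $\sigma_n$ {\it asymptotically optimal} if $C(\sigma_n)\le C^*+o(C_DF)$.

The {\it standard costs} are $C_D=2n^2$ and $C_R(t)=cn\,n_D(t)^2$ with deadlock size $n_D(t)=n\,s(t)$. Here $s$ is a fixed continuous nondecreasing function into $[0,1]$ with $s(0)=0$ and $s'(0)=c_1>0$. This scaling of $n_D$ is implicit in the proof of Theorem 2 of \cite{LCC}, where the resolution cost is $cn^3$ times the square of a fixed power series. If $\lambda n\to\infty$, substitution shows that (\ref{eq:A}) holds with
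\begin{equation}\label{eq:std}
p=2,\qquad F=(\gamma\lambda n)^{1/3},\qquad \gamma=cc_1^2/3 .
\end{equation}

\section{Mathematical Formulation}

We first extend the cost formula of \cite{LCC} to a bound that holds for every schedule and every $n$.

\begin{theorem}\label{th:cost}
For every schedule, $D(t)$ is a measurable function of $t$, $X_t$ and the seed. Every nonnegative measurable function $Z(t)$ of these three quantities satisfies
\begin{equation}\label{eq:comp}
E\int_{(0,H]}Z(t)\,N(dt)\ \ge\ \lambda E\int_0^HZ(t)\,m(X_t)\,dt .
\end{equation}
For every formation process, the schedule with period $T$ has cost
$C(T)=\big(C_D+\lambda\int_0^TC_R(t)\,dt\big)/T$. \stm
\end{theorem}

\pf Run the schedule on the formations strictly before $t$. Every decision made at a time $\tau_k<t$ is the same as in the true run, and the last of these decisions fixes $D(t)$. This proves the first claim. For (\ref{eq:comp}), condition on the seed, apply (\ref{eq:camp}), and use $Q\ge mP$ and the fact that $X_t$ has law $P$. For a periodic schedule $D(t)$ is deterministic, so (\ref{eq:camp}) gives $C(T)$. \done

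\begin{corollary}\label{co:pois}
We have $C^*\le\Cb\le\inf_TC(T)$, with equality throughout for Poisson formation. \stm
\end{corollary}

\pf Periodic schedules are one-bit. In the Poisson case $m=1$ by Slivnyak's theorem. The detections cut $(0,H]$ into at most $K(H)+1$ pieces. On a piece $I$ of length $T$, the value $D(t)$ is at least the distance from $t$ to the right end of $I$. Hence $C_D+\lambda\int_IC_R(D(t))\,dt\ge T\,C(T)$. By (\ref{eq:comp}), the expected cost up to $H$ is at least $H\inf_TC(T)-C_D$. \done

\begin{lemma}\label{le:kappa}
We have $0\le\kappa\le1$. Moreover, $\kappa=0$ if and only if $P$ and $Q$ are mutually singular, and $\kappa=1$ if and only if $N$ is Poisson. \stm
\end{lemma}

\pf The claim about $\kappa=0$ follows from the definition. Jensen's inequality gives $\kappa\le(\int m\,dP)^{1/(p+1)}\le1$. By strict concavity, $\kappa=1$ exactly when $m=1$ almost everywhere, that is, when $Q=P$. This holds for a Poisson process.

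Conversely, let $Q=P$, let $t_1<t_2$, and let $Z\ge0$ be a bounded function of the formations up to $t_1$. For $t>t_1$, $Z$ is a function of $(t,X_t)$. So (\ref{eq:camp}) gives $E[Z\,N(t_1,t_2]]=\lambda(t_2-t_1)EZ$. Thus $N(0,t]-\lambda t$ is a martingale, and $N$ is Poisson by Watanabe's theorem and stationarity. \done

In the asymptotic arguments we measure time in units of $1/\lambda$, so that $N$, $P$, $Q$ and $m$ do not depend on $n$. Put
\[
r=\frac F\lambda,\qquad \nu_H=\frac{EK(H)}{rH},\qquad \rho_H=\frac1HE\int_{(0,H]}g_n(rD(t))\,N(dt).
\]
The cost in the original units is $C_DF\limsup_H(\nu_H+\rho_H)$. The two frequencies are $F$ times the lower and upper limits of $\nu_H$. We distinguish two regimes.
\begin{itemize}
\item In the {\it sparse regime}, $r\to\infty$. We set $\kappa'=\kappa$.
\item In the {\it dense regime}, $r\to0$ and $N$ is ergodic. We set $\kappa'=1$.
\end{itemize}
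The next lemma is the lower bound. It gives detections an arbitrary weight $w$, which will let us recover the frequency as well as the cost.

\begin{lemma}\label{le:low}
Assume (\ref{eq:A}). In either regime, every sequence of schedules and every $w>0$ satisfy
\[
\liminf_{n\to\infty}\ \liminf_{H\to\infty}\ (w\nu_H+\rho_H)\ \ge\ a\,w^{p/(p+1)}\kappa' .
\]
\stm
\end{lemma}

\pf Horizons with $\nu_H=\infty$ can be ignored. Fix $0<w_0<w$, and for $u\ge0$ define
\[
\beta(u)=a\,w_0^{p/(p+1)}u^{1/(p+1)},\qquad h_u(x)=\big(\beta(u)-u\,g_n(x)\big)^+ .
\]
The function $h_u$ is nonincreasing and at most $\beta(u)$, and $ug_n\ge\beta(u)-h_u$. Also $h_0=0$. For $u>0$ let $x_0=(w_0/u)^{1/(p+1)}$, so that $uax_0^p=\beta(u)$. For large $n$, $h_u$ vanishes beyond $x_0+1$. Dominated convergence gives
\begin{equation}\label{eq:area}
\int_0^\infty h_u(x)\,dx\longrightarrow\int_0^{x_0}(\beta(u)-uax^p)\,dx=aw_0-\frac{w_0}p=w_0 .
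\end{equation}

{\it Sparse regime.} Let $\tilde m$ be a measurable function with finitely many values and $0\le\tilde m\le m$. Put $\bar\beta=\max\beta(\tilde m)$. Divide time into cells $((j-1)/L,j/L]$, where $L$ is an integer. On each cell, let $v(t)$ be the value that $\tilde m(X_\cdot)$ takes for the longest time in that cell, choosing the smallest in a tie. Lebesgue's density theorem, applied to each sample path, and dominated convergence give
\[
\epsilon_L:=E\int_0^1{\bf 1}\{v(t)\ne\tilde m(X_t)\}\,dt\longrightarrow0\qquad(L\to\infty).
\]
By stationarity, the expected duration of disagreement in each cell is $\epsilon_L/L$. For every $t$,
\begin{equation}\label{eq:point}
m(X_t)\,g_n(rD(t))\ \ge\ \beta(\tilde m(X_t))-h_{v(t)}(rD(t))-\bar\beta\,{\bf 1}\{v(t)\ne\tilde m(X_t)\}.
\end{equation}
Indeed, if the two values agree this follows from $ug_n\ge\beta(u)-h_u$, and otherwise the right side is nonpositive.

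A cell containing $k$ detections consists of at most $k+1$ pieces on which $D$ decreases with slope $-1$, and $v$ is constant on the cell. Apply (\ref{eq:area}) to the finitely many positive values of $\tilde m$. For all large $n$, whatever the schedule, the integral of $h_{v(t)}(rD(t))$ over the cell is then at most $(k+1)w/r$. Integrate (\ref{eq:point}) over the $\lfloor HL\rfloor$ cells inside $(0,H]$ and use (\ref{eq:comp}):
\[
w\nu_H+\rho_H\ \ge\ \frac{\lfloor HL\rfloor}{HL}\Big(\int\beta(\tilde m)\,dP-\bar\beta\epsilon_L\Big)-\frac{wL}r .
\]
Now let $H\to\infty$, $n\to\infty$, $L\to\infty$, $\tilde m\uparrow m$ and $w_0\uparrow w$, in this order.

{\it Dense regime.} Write $h=h_1$ and $\beta=\beta(1)$, and fix $\epsilon>0$ with $w_0+2\beta\epsilon<w$. Use cells of length $\ell=\epsilon/r$, which tends to infinity. For a cell $I$ put $\bar h(I)=\sup_{t\in I}h(rD(t))\le\beta$.

Of the cells inside $(0,H]$, at most $K(H)$ contain a detection. The others form at most $K(H)+1$ runs of consecutive cells. A cell followed by $i$ further cells of its run has $D\ge i\ell$. So the sum of $\bar h$ over a run is at most $\sum_{i\ge0}h(i\epsilon)\le\beta+\epsilon^{-1}\int h$. For large $n$, (\ref{eq:area}) yields
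\[
\ell\sum_I\bar h(I)\le\frac{K(H)+1}r\Big(2\beta\epsilon+\int h\Big)\le\frac{(K(H)+1)\,w}r .
\]
Since $N(I)\bar h(I)\le\ell\bar h(I)+\beta(N(I)-\ell)^+$, we obtain
\[
\int_{(0,H]}g_n(rD)\,dN\ \ge\ \sum_IN(I)(\beta-\bar h(I))\ \ge\ \beta\sum_I\min(N(I),\ell)-\frac{(K(H)+1)\,w}r .
\]
Hence $\liminf_H(w\nu_H+\rho_H)\ge\beta\,E\min(N(0,\ell]/\ell,1)$. By the ergodic theorem the right side tends to $\beta$. Finally let $w_0\uparrow w$. \done

To match the sparse bound, one would like to detect at the local rate $r\,m(X_t)^{1/(p+1)}$. That rule ignores $Q^s$. It may also depend on details of the history that a one-bit schedule never sees. The next two lemmas replace it by a rule that can be carried out.

\begin{lemma}\label{le:prof}
For every $\epsilon>0$ there are $M,W\ge1$ and a continuous $f:\mathbb X\to[1/M,M]$ with
\[
|f(x)-f(y)|\le M\sup_i|x_i\wedge W-y_i\wedge W|,\qquad
\int f\,dP+\frac1p\int f^{-p}\,dQ\le a\kappa+\epsilon ,
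\]
where $\wedge$ denotes the minimum. \stm
\end{lemma}

\pf Let $f_0=M$ on a $P$-null set carrying $Q^s$. Elsewhere let $f_0$ be $m^{1/(p+1)}$ clipped to $[1/M,M]$. In each of the three cases of the clipping,
\[
f_0+\frac{mf_0^{-p}}p\le a\Big(m^{1/(p+1)}+\frac1M\Big)+\frac{mM^{-p}}p .
\]
So the functional in the lemma is at most $a\kappa+a/M+M^{-p}/p$ at $f_0$. Choose $M$ to make this at most $a\kappa+\epsilon/2$.

On functions with values in $[1/M,M]$, the functional is continuous for the norm of $L^1(P+Q)$. Polynomials in the functions $x\mapsto x_i\wedge j$, for positive integers $i,j$, are dense in $C(\mathbb X)$ by the Stone--Weierstrass theorem. They are therefore dense in $L^1(P+Q)$. Take such a polynomial close enough to $f_0$ and clip it to $[1/M,M]$. The result has the Lipschitz property once $W$ exceeds every $j$ used and $M$ is enlarged. \done

Given {\it observation times} $0=t_0<\cdots<t_k$, define the {\it record} $\hat X$ as the increasing list of the numbers $t_k-t_i$ with $i\ge1$ and $N(t_{i-1},t_i]>0$, padded with $\infty$. If every observation time is a detection time, a one-bit schedule knows $\hat X$ at time $t_k$.

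\begin{lemma}\label{le:rec}
Let $f,M,W$ be as in Lemma~\ref{le:prof}. There are measurable functions $\omega_\delta\ge0$, for $0<\delta\le1/4$, with $\int\omega_\delta\,d(P+Q)\to0$ as $\delta\to0$ and with the following property. If $t>t_k$, $t\ge W+1$, and every closed interval of length $\delta$ in $[t-W-1,t]$ contains an observation time, then
$|f(\hat X)-f(X_t)|\le\omega_\delta(X_t)$. \stm
\end{lemma}

\pf Call a history {\it separated} if its first entry exceeds $\delta$ and its entries in $[0,W+1]$ are more than $\delta$ apart. Put $\omega_\delta(x)=2M\delta+M\,{\bf 1}\{x\hbox{ is not separated}\}$. Almost every history is separated for all small $\delta$, so the integrals tend to zero. The inequality is immediate if $X_t$ is not separated, so assume that it is.

We have $t-t_k\le\delta$. Consider a formation $S$ of age $x\le W+2\delta$. Then $S<t_k$, and $[S-2\delta,S-\delta]$ contains an observation time. So $S$ lies in a gap $(t_{i-1},t_i]$ inside $[t-W-1,t]$. This gap has length at most $\delta$ and, by separation, contains no other formation. Its entry $t_k-t_i$ lies in $[x-2\delta,x]$.

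Every older formation precedes an observation time in $[t-W-2\delta,t-W-\delta]$. Any entry it produces is therefore at least $W$. It follows that $\sup_i|\hat X_i\wedge W-(X_t)_i\wedge W|\le2\delta$, and the Lipschitz property finishes the proof. \done

We can now state the main result.

\begin{theorem}\label{th:main}
Assume (\ref{eq:A}), and let $\sigma_n$ be any asymptotically optimal schedules.
\begin{enumerate}
\item[(a)] If $F/\lambda\to\infty$, then $C^*$ and $\Cb$ are both $(a\kappa+o(1))C_DF$. The lower and upper frequencies of $\sigma_n$ are both $(\kappa+o(1))F$.
\item[(b)] If $F/\lambda\to0$ and formation is ergodic, the same holds with $1$ in place of $\kappa$. The schedule with period $1/F$ is asymptotically optimal.
\item[(c)] With no condition on $F/\lambda$, the upper frequency of $\sigma_n$ is at most $(a+o(1))F$. If $\kappa>0$, its lower frequency is $\Omega(F)$. \stm
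\end{enumerate}
\end{theorem}

\pf {\it The cost.} Lemma~\ref{le:low} with $w=1$ gives the lower bounds in (a) and (b). By Theorem~\ref{th:cost},
\begin{equation}\label{eq:per}
\frac{C(1/F)}{C_DF}=1+\int_0^1g_n(x)\,dx\longrightarrow a ,
\end{equation}
which gives the upper bound in (b).

For (a), fix $\epsilon$, take $f$ from Lemma~\ref{le:prof}, and fix $\delta\le1/4$. At time $j\delta$, compute $f_j=f(\hat X)$ from the observation times $0,\delta,\ldots,j\delta$, and draw a fresh uniform variable $U_j\in(0,1)$. In the slot $(j\delta,(j+1)\delta]$, detect at the right endpoint and at those of the times
\[
j\delta+\frac{U_j+i}{rf_j},\qquad i=0,1,2,\ldots,
\]
that fall in the slot. This schedule is one-bit. Because all slot endpoints are detection times, $f_j$ is a function of $N$ alone.

Condition on $N$. The expected number of detections in the slot is $r\delta f_j+1$. For $t$ in the slot, the distance to the next term of the progression is uniform on $[0,1/(rf_j)]$, and it bounds $D(t)$. So the expectation of $g_n(rD(t))$ is at most $G_n(f_j)$, where
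\[
G_n(y)=\int_0^1g_n(u/y)\,du\longrightarrow\frac{y^{-p}}p\quad\hbox{uniformly on }[1/M,M].
\]
The limit has Lipschitz constant $M^{p+1}$ on this interval. For $t\ge W+1$ in the slot, Lemma~\ref{le:rec} gives $|f_j-f(X_t)|\le\omega_\delta(X_t)$. Take expectations over $N$, using stationarity for the detections and (\ref{eq:camp}) for the resolutions. As $n\to\infty$,
\begin{equation}\label{eq:up}
\limsup_H(\nu_H+\rho_H)\le\int(f+\omega_\delta)\,dP+\int\Big(\frac{f^{-p}}p+M^{p+1}\omega_\delta\Big)dQ+\frac1{r\delta}+o(1).
\end{equation}
Let $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. This gives $\Cb\le(a\kappa+o(1))C_DF$.

{\it The frequency in (a) and (b).} Fix $w\ne1$ and $\epsilon>0$. For large $n$, and then all large $H$, the schedule $\sigma_n$ satisfies
\[
\nu_H+\rho_H\le a\kappa'+\epsilon,\qquad w\nu_H+\rho_H\ge aw^{p/(p+1)}\kappa'-\epsilon .
\]
Hence $(w-1)\nu_H\ge a\kappa'(w^{p/(p+1)}-1)-2\epsilon$. After division by $w-1$, this bounds $\nu_H$ from below when $w>1$ and from above when $w<1$. Let $\epsilon\to0$ and then $w\to1$. Both bounds tend to $\kappa'$, since $ap/(p+1)=1$.

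{\it Part (c).} By (\ref{eq:per}), $\limsup_H(\nu_H+\rho_H)\le a+o(1)$, which gives the upper bound. Choose $z$ with $z^p>4$ and $B>0$ with $E(N(0,1]-B)^+\le1/4$. Let $H$ be an integer. The times $t\in(0,H]$ with $rD(t)\le z$ are covered by $K(H)+1$ intervals of length $z/r$. These meet at most $(K(H)+1)(z/r+2)$ unit cells. The expected number of formations at such times is thus at most $B(EK(H)+1)(z/r+2)+H/4$, and so
\[
\rho_H\ge g_n(z)\Big(\frac34-B(z+2r)\Big(\nu_H+\frac1{rH}\Big)\Big).
\]
For large $n$, and then large $H$, we have $g_n(z)\ge4a$ and $\rho_H\le2a$. Therefore $\liminf_H\nu_H\ge1/(4B(z+2r))$; noninteger $H$ are covered by the monotonicity of $K$.

If $\liminf_H\nu_H$ tended to zero along a subsequence of $n$, then $r\to\infty$ along it. Part (a), applied to that subsequence, would give $\kappa=0$. \done

\begin{corollary}\label{co:std}
Take the standard costs with $\lambda n\to\infty$. If $\lambda=o(\sqrt n)$, then
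\[
C^*=(3\kappa+o(1))\,n^2(\gamma\lambda n)^{1/3},
\]
and all asymptotically optimal schedules have frequencies $(\kappa+o(1))(\gamma\lambda n)^{1/3}$. In this range the best periodic schedule is asymptotically optimal if and only if formation is Poisson. If $\lambda/\sqrt n\to\infty$ and formation is ergodic, both formulas hold with $1$ in place of $\kappa$. \stm
\end{corollary}

\pf By (\ref{eq:std}), $(F/\lambda)^3=\gamma n/\lambda^2$ and $aC_D=3n^2$, so the formulas follow from Theorem~\ref{th:main}. The value $\inf_TC(T)$ depends on formation only through $\lambda$. Corollary~\ref{co:pois} and the Poisson case of Theorem~\ref{th:main}(a) show that it equals $(3+o(1))n^2F$. Now apply Lemma~\ref{le:kappa}. \done

To see the size of the saving, let the times between formations be independent with mean one, density $\varphi$ and survival function $\bar\Phi$. The age $x_1$ has density $\bar\Phi$ under $P$ and density $\varphi$ under $Q$. The earlier gaps are independent of $x_1$ and have the same law under both. Hence $m=\varphi(x_1)/\bar\Phi(x_1)$, and for $p=2$,
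\[
\kappa=\int_0^\infty\varphi(t)^{1/3}\,\bar\Phi(t)^{2/3}\,dt .
\]
For Weibull gaps of shape $\alpha$ this equals $\Gamma(\frac{\alpha+2}{3\alpha})/\Gamma(\frac1\alpha)^{2/3}$. Table~\ref{tab:w} shows that both bursty formation ($\alpha<1$) and regular formation ($\alpha>1$) can be exploited.

\begin{table}[htb]
\centering
\begin{tabular}{||c|c|c|c|c|c|c||}\hline\hline
Weibull shape $\alpha$ & $1/10$ & $1/4$ & $1/2$ & $1$ & $2$ & $4$\\ \hline
$\kappa$ & $0.142$ & $0.606$ & $0.903$ & $1$ & $0.925$ & $0.751$\\ \hline\hline
\end{tabular}
\caption{Limiting Ratio of Optimal Cost to Best Periodic Cost (Sparse Regime, $p=2$)}\label{tab:w}
\end{table}

The numerical example of \cite{LCC} has $C_D=n^2$ and $C_R(t)=n^3(1-e^{-t})$. It satisfies (\ref{eq:A}) with $p=1$ and $F=(\lambda n/2)^{1/2}$. For $\lambda=1$ and $n=1000$ this gives $1/F\approx0.0447$, close to the optimal interval $0.0454$ reported there.

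The schedule in Theorem~\ref{th:main}(a) depends on the formation law through $f$. We next remove this dependence. The method is the usual one of competing with a growing list of finite rules, as in universal sequential decision theory \cite{Algoet}, combined with the label-efficient forecaster of Cesa-Bianchi, Lugosi and Stoltz \cite{CLS}. In this theorem $n$ is fixed and time is in its original units.

\begin{theorem}\label{th:univ}
Given $C_D$ and $C_R$, there is a single randomized one-bit schedule whose long-run mean average cost equals $\Cb$ for every stationary simple formation process of finite positive rate. In particular, these schedules are asymptotically optimal under the hypotheses of Theorem~\ref{th:main}(a) or (b). \stm
\end{theorem}

\pf A {\it plan} is a deterministic one-bit rule on an interval $(0,H]$ of integer length. It makes a bounded number of detections, all at dyadic times, and the last at $H$. There are countably many plans $\pi_1,\pi_2,\ldots$. Let $J(\pi)$ be the expected cost of $\pi$ divided by its length.

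We claim that $\inf_iJ(\pi_i)\le\Cb$. Take a one-bit schedule $\sigma$ of finite cost and $\epsilon>0$. For a large integer $H$, stopping $\sigma$ with a detection at $H$ gives expected cost less than $(C(\sigma)+\epsilon)H$. Fix a seed for which this remains true. Next, make the rule jump to $H$ after $j$ detections. For almost every outcome this changes nothing when $j$ is large, and the cost is dominated by $C_D(K(H)+1)+C_R(\infty)N(0,H]$. So the strict inequality holds for some $j$. The rule now uses only finitely many possible times. Round them up to multiples of $2^{-i}$. Almost surely none of them is a formation time, so the observed bits are unchanged for large $i$. Continuity of $C_R$ and dominated convergence preserve the strict inequality, which proves the claim.

The schedule runs in stages. Stage $k$ uses blocks whose length $H_k$ is a common multiple of the lengths of $\pi_1,\ldots,\pi_k$. A plan is played in a block by repeating it. Choose a power of two $d_k\le2^{-k}$ such that all times of these plans are multiples of $d_k$. Let $N'$ have one point at the right end of each cell $((j-1)d_k,jd_k]$ that contains a formation. Each of the $k$ plans makes the same detections on $N'$ as on $N$.

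Let $\ell_b(i)$ be the cost of plan $i$ in block $b$ on $N'$. It is at most $B=(C_D+C_R(\infty))H_k/d_k$. The true cost lies between $\ell_b(i)$ and $\ell_b(i)+\Delta_b$, where
\[
\Delta_b=N(b)\,\sup_{t\ge0}\big(C_R(t+d_k)-C_R(t)\big)+C_R(\infty)\,\big(N(b)-N'(b)\big).
\]
The function $C_R$ is uniformly continuous. Since $N$ is simple, $E[N(0,1]-N'(0,1]]\to0$ by dominated convergence. Hence $\epsilon_k:=E\Delta_b/H_k\to0$. To {\it audit} a block is to detect at every multiple of $d_k$ in it. An audit costs at most $B+\Delta_b$ and reveals $\ell_b(i)$ for all $i\le k$.

A round consists of $R$ blocks, each audited independently with probability $q$. Put $\hat\ell_b=\ell_b/q$ for an audited block and $\hat\ell_b=0$ otherwise. In a block that is not audited, play plan $i$ with probability $\mu_b(i)$ proportional to $\exp(-\eta\sum_{b'<b}\hat\ell_{b'}(i))$, the sum being over the current round. Apply $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the successive ratios of the total weight. For each $i\le k$ this gives
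\[
\sum_b\langle\mu_b,\hat\ell_b\rangle\le\sum_b\hat\ell_b(i)+\frac{\ln k}\eta+\frac\eta2\sum_b\langle\mu_b,\hat\ell_b^{\,2}\rangle .
\]
Given $N$ and the earlier audits, $\hat\ell_b(i)$ has mean $\ell_b(i)$ and second moment at most $B^2/q$. By stationarity, $E\ell_b(i)\le H_kJ(\pi_i)$. As $H_k\ge1$, the expected cost of a round per unit time is at most
\[
\min_{i\le k}J(\pi_i)+qB+\frac{\eta B^2}{2q}+\frac{\ln k}{\eta R}+\epsilon_k .
\]
Choose $q$, then $\eta$, then $R$, so that each of the three middle terms is at most $1/k$. These choices do not involve the formation law.

Let stage $k$ have enough rounds to last at least $k$ times as long as one round of stage $k+1$. The current round is then a vanishing fraction of the elapsed time. So the long-run cost is at most $\inf_iJ(\pi_i)\le\Cb$. It is at least $\Cb$ because the schedule is one-bit. \done

We turn last to distributed initiation, in which no process is elected to keep the schedule. Suppose that each process starts detections by its own exponential timer, and that the rates may be revised after each detection. Then
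\[
\tau_{k+1}=\tau_k+Y_{k+1}/\theta_k .
\]
The $Y_k$ are independent exponential variables of mean one, independent of $N$ and of the rest of the seed. The total rate $0<\theta_k<\infty$ may depend on the rest of the seed, on $Y_1,\ldots,Y_k$, and on the formations up to $\tau_k$. Let $C^{\rm exp}$ be the infimum of the cost over these schedules. Theorem 3 of \cite{LCC} shows that independent random intervals cannot help under Poisson formation. For exponential timers we can determine the loss, even when the rates adapt.

\begin{theorem}\label{th:dist}
Assume (\ref{eq:A}) and $F/\lambda\to\infty$. Suppose that $g_n(x)\le A(1+x^A)$ for some constant $A>0$ and all $n$ and $x$. Then
\[
C^{\rm exp}=(\chi a\kappa+o(1))\,C_DF,\qquad\chi=\Gamma(p+2)^{1/(p+1)} .
\]
In particular, for the standard costs with $\lambda n\to\infty$, $\lambda=o(\sqrt n)$ and $\kappa>0$, we have $C^{\rm exp}/C^*\to6^{1/3}\approx1.817$. \stm
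\end{theorem}

\pf Return to units of $1/\lambda$. Put $y(t)=\theta_k/r$ on $(\tau_k,\tau_{k+1}]$, and let $\Psi_n(y)=Eg_n(Y_1/y)$. Condition on $N$. The detections then have intensity $ry(t)$ and, given the detections before $t$, the time $D(t)$ is exponential with that rate. Therefore
\begin{equation}\label{eq:exp}
\nu_H=\frac1HE\int_0^Hy(t)\,dt,\qquad\rho_H=\frac1HE\int_{(0,H]}\Psi_n(y(t))\,N(dt).
\end{equation}
By dominated convergence, $\Psi_n(y)\to\chi^{p+1}y^{-p}/p$. Each $\Psi_n$ is nonincreasing, so the convergence is uniform on compact subsets of $(0,\infty)$.

As in Theorem~\ref{th:cost}, $y(t)$ is a function of $t$, $X_t$ and the seed. So (\ref{eq:comp}) and (\ref{eq:exp}) give
\[
\nu_H+\rho_H\ge\int\inf_{y>0}\big(y+m\Psi_n(y)\big)\,dP .
\]
Fix $u>0$. By monotonicity of $\Psi_n$, we can make $y+u\Psi_n(y)$ exceed any given bound for all large $n$ and all $y$ outside a suitable compact subset of $(0,\infty)$. Hence
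\[
\inf_{y>0}\big(y+u\Psi_n(y)\big)\longrightarrow\min_{y>0}\Big(y+\frac{u\chi^{p+1}}{p\,y^p}\Big)=\chi a\,u^{1/(p+1)} .
\]
For $u=0$ the infimum is zero. Fatou's lemma gives the lower bound.

For the upper bound, take $f$ from Lemma~\ref{le:prof} and set $\theta_k=r\chi f(\hat X)$, with observation times $\tau_0,\ldots,\tau_k$. Fix $\delta\le1/4$ and $t\ge W+1$. Cut $[t-W-1,t]$ into $L=\lceil2(W+1)/\delta\rceil$ equal pieces. The rate is always at least $r\chi/M$. So, given $N$, the probability that the interior of some piece contains no detection is at most
\[
L\exp\Big(-\frac{r\chi(W+1)}{LM}\Big),
\]
which tends to zero uniformly in $t$ and $N$. Outside this event Lemma~\ref{le:rec} applies, and $|y(t)/\chi-f(X_t)|\le\omega_\delta(X_t)$. On the event, $y(t)$ and $\Psi_n(y(t))$ remain uniformly bounded. By (\ref{eq:exp}) and (\ref{eq:camp}), $\limsup_H(\nu_H+\rho_H)$ is at most $\chi$ times the sum of the two integrals in (\ref{eq:up}), plus $o(1)$. Let $n\to\infty$, $\delta\to0$ and $\epsilon\to0$ in turn.

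For the standard costs, $s(t)/t$ is bounded, so $g_n(x)$ is at most a constant times $x^2$. Also $\Gamma(4)=6$. \done

\section{Conclusion}

For the standard costs with $\lambda n\to\infty$, and stationary formation fixed up to time scale, the bound ${\cal O}((\lambda n)^{1/3})$ of \cite{LCC} extends to optimal adaptive schedules. When $\lambda=o(\sqrt n)$, the leading terms of the optimal frequency and cost depend on the formation law only through $\lambda$ and $\kappa$, and Poisson formation is the unique worst case. When $\lambda/\sqrt n\to\infty$, all ergodic processes behave like the Poisson process to first order. In both ranges, neither the rate nor the law has to be known to reach the asymptotic long-run optimum.

Several questions remain. When $\lambda$ is of order $\sqrt n$ we obtain the order of the optimal frequency, but not its constant. When $\kappa=0$ in the sparse regime, we show only that the frequency is $o(F)$. The schedule of Theorem~\ref{th:univ} has no convergence rate and is not meant to be practical. Finally, like \cite{LCC}, we treat formation as unaffected by the schedule. A model in which blocked processes change the formation of later deadlocks would need a different lower bound.

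\end{document}
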